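# Sparse Recovery in Crowdsourcing Regression: A Majority Vote Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

In unsupervised ensemble regression, the accuracies of $m$ experts must be inferred from the covariance matrix of their predictions. The main recovery theorem of Tenzer et al. (2022) states that for $m\ge5$, the associated sparse recovery problem has a unique solution when fewer than $(m-1)/2$ pairs of experts have correlated deviations, and that this threshold is sharp. In this work we give a simpler proof. For each pair of experts we write down $m-1$ estimates of the same quantity, no two of which share a covariance entry. Below the threshold the correct value wins a majority, and at the threshold the vote can be tied. This one observation proves both directions, with no auxiliary lemma or extremal count. It also gives an explicit formula for the solution.

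## 1 INTRODUCTION

Predictions from several sources often have to be combined before any of them can be checked against the truth. Examples include scores given by human annotators and models submitted to a biomedical challenge. For real-valued responses, Tenzer et al. (2022) developed a method for this task, called U-PCR. It rests on a decomposition of the experts' covariance matrix into an additive part, which carries information on their accuracies, and a sparse part, which accounts for correlated errors. Their Theorem 2 determines the sparsity level up to which the two parts can be separated.

Their proof studies the difference $\boldsymbol d$ of two candidate solutions, and bounds the number of vanishing sums $d_i+d_j$ by optimizing over the sign pattern of $\boldsymbol d$. In this work we instead read the solution directly from the data, using the identity

$$(a_i+a_k)-(a_k+a_l)+(a_l+a_j)=a_i+a_j. \tag{1}$$

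By Eq. (1), any path of length three from expert $i$ to expert $j$ carries the same information as the edge joining them. When $m\ge5$ there are $m-2$ edge-disjoint paths of this kind. Together with the edge itself, they provide $m-1$ votes.

Section 2 sets up the problem and Section 3 reviews related work. Section 4 presents the votes and the theorem. Section 5 gives examples that delimit the statement, and Section 6 concludes. The proofs appear in Appendix A and use no outside results.

## 2 PROBLEM SETUP

Let $f_1(X),\dots,f_m(X)$ be centered predictors of a centered response $Y$. Write $f_i=g+h_i$, where $g(x)=\mathbb E[Y\mid X=x]$, and set

$$g_2=\mathbb E[g(X)^2],\qquad a_i=\mathbb E[h_i(X)Y],\qquad S_{ij}=\mathbb E[h_i(X)h_j(X)].$$

The covariance matrix of the experts then has entries

$$C_{ij}=g_2+a_i+a_j+S_{ij}. \tag{2}$$

Given $C$ and $g_2$, the task is to recover $\boldsymbol a$. Let $vec(S)$ list the entries of $S$ above the diagonal, and let $\|\cdot\|_0$ count non-zero entries. Eq. (9) of Tenzer et al. (2022) seeks, among all representations of the off-diagonal entries of $C$ in the form (2), one with the smallest $\|vec(S)\|_0$.

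A candidate $\boldsymbol b\in\mathbb R^m$ for $\boldsymbol a$ determines the accompanying $vec(S)$, so we may eliminate the latter. Say that $\boldsymbol b$ *fits* a pair $\{i,j\}$, $i\neq j$, if $C_{ij}=g_2+b_i+b_j$, and *misses* it otherwise. The problem becomes

$$\min_{\boldsymbol b\in\mathbb R^m}N(\boldsymbol b),\qquad N(\boldsymbol b)=\text{the number of pairs missed by }\boldsymbol b. \tag{3}$$

In particular, $N(\boldsymbol a)=\|vec(S)\|_0$. We denote the first standard basis vector by $\mathbf e_1$.

## 3 PREVIOUS WORK

We first review arguments based on minimum weight, and then the voting ideas from which our proof borrows.

### 3.1 Minimum Weight Arguments

It is standard that a linear system tolerates $s$ arbitrary errors exactly when every non-zero input produces more than $2s$ non-zero measurements. See Halder et al. (2025) for a recent general treatment. Accordingly, Lemma 3 of Tenzer et al. (2022) asserts that for $m\ge 5$ and $\boldsymbol d\ne\mathbf 0$, at least $m-1$ of the sums $d_i+d_j$, $i<j$, are non-zero. Over prime fields, the corresponding minimum weight was determined by Key et al. (2010). Dankelmann et al. (2013) treated more general graphs by means of edge connectivity.

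That lemma is correct, but the published argument needs two repairs. First, its count of vanishing sums omits pairs with $d_i=d_j=0$. Second, the alternating sign vector offered for tightness has more than $m-1$ non-zero sums when $m\ge6$, and should be replaced by $\mathbf e_1$.

The shortest repaired count we know has two cases. If $\max_i|d_i|$ is attained at $p<m$ indices, the pairs joining them to the rest give $p(m-p)\ge m-1$ non-zero sums. Otherwise, minimizing the number of pairs of equal sign gives at least $m(m-2)/4>m-2$. Uniqueness then follows by comparing the supports of two solutions. For the converse one must also show that two equally good candidates are not both beaten by a third. For even $m$, the minimum weight alone does not rule this out. In contrast, our proof needs neither case, and obtains uniqueness and the optimality of the tied candidates from a single inequality.

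### 3.2 Voting Arguments

Recovering a symbol by a vote among estimates with disjoint supports is the classical method of majority-logic decoding (Reed, 1954; Massey, 1963). Its use for binary codes built from graphs goes back at least to Bredeson and Hakimi (1967). Comparing an edge with other paths between its endpoints is also a familiar device in group synchronization (Lerman and Shi, 2022).

The cancellation in Eq. (1) is the one behind the *tetrads* of Bradu and Hawkins (1982), whose medians locate outliers in two-way tables. The same four-term combinations appear in Section 5.1 of Tenzer et al. (2022), as an empirical check that $S$ is sparse. We claim none of these ideas. Our contribution is to note that a cyclic choice of these combinations makes them disjoint and yields exactly the sharp threshold. We are not aware of an earlier proof of the theorem along these lines.

## 4 RECOVERY BY MAJORITY VOTE

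**The Votes.** Assume $m\ge5$ and fix $i\ne j$. Arrange the other $m-2$ indices in a cycle, and let $k'$ denote the successor of $k$. The $m-1$ *votes for $(i,j)$* are

$$V_j=C_{ij},\qquad V_k=C_{ik}-C_{kk'}+C_{k'j}\quad(k\ne i,j). \tag{4}$$

For example, with $m=5$ the votes for $(1,2)$ are

$$C_{12},\qquad C_{13}-C_{34}+C_{42},\qquad C_{14}-C_{45}+C_{52},\qquad C_{15}-C_{53}+C_{32}.$$

Each of the ten pairs appears once, so each correlated pair spoils only one vote.

**The Threshold.** The following is Theorem 2 of Tenzer et al. (2022), with its quantifiers made explicit.

**Theorem 1.** *Let $m\ge5$ and let $s\ge0$ be an integer. Problem (3) has a unique solution for every $C$ of the form (2) with $\|vec(S)\|_0\le s$ if and only if $s<(m-1)/2$. More precisely:*

*(i) If $\|vec(S)\|_0<(m-1)/2$, then $\boldsymbol a$ is the unique minimizer.*

*(ii) For every $g_2>0$ and $\boldsymbol a\in\mathbb R^m$, there is an ensemble with $\|vec(S)\|_0=\lceil (m-1)/2\rceil$ for which both $\boldsymbol a$ and $\boldsymbol a+\mathbf e_1$ are minimizers.*

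Necessity is thus a worst-case statement, as it is in the original proof, which sets out to exhibit one instance of non-uniqueness. Section 5 shows that it cannot hold for each individual matrix.

**An Explicit Solution.** The votes also compute the solution, even when $C$ is only estimated and $S$ is only approximately sparse. Let $L_{ij}=g_2+a_i+a_j$.

**Corollary 1.** *Let $m\ge5$, and let $\hat C$ be a symmetric matrix such that $|\hat C_{ij}-L_{ij}|>\delta$ for fewer than $(m-1)/2$ pairs $i<j$. Then for all $i\ne j$, the median of the votes (4), computed from $\hat C$, is within $3\delta$ of $L_{ij}$.*

Under the assumption of Theorem 1(i), we may take $\hat C=C$ and $\delta=0$. The medians then equal $L_{ij}$, and $a_i=(L_{ij}+L_{ik}-L_{jk}-g_2)/2$ for any distinct $i,j,k$.

## 5 EXAMPLES

The following examples clarify the scope of Theorem 1 and are not used in its proof. Unspecified entries of $vec(S)$ are zero. Each example can be realized by an ensemble, as at the end of that proof.

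**Failure at Every Higher Sparsity.** Let $(m-1)/2\le s\le\binom m2$. Place $s$ ones above the diagonal of $S$, with $t=\min(s,m-1)$ of them in the first row. Then $N(\boldsymbol a+\mathbf e_1)=s+(m-1)-2t\le s=N(\boldsymbol a)$. Hence recovery of $\boldsymbol a$ can fail at each exact sparsity level from the threshold on.

**Uniqueness Beyond the Threshold.** Let $m\ge5$ and $(S_{12},\dots,S_{1m})=(1,2,\dots,m-3,0,0)$, so that $N(\boldsymbol a)=m-3\ge(m-1)/2$. We claim that $\boldsymbol a$ is nevertheless the unique minimizer. Suppose $N(\boldsymbol b)\le m-3$. By Eq. (5) in the appendix, at least two votes for $(1,j)$ equal $g_2+b_1+b_j$. These votes are $L_{1j}+S_{1k}$, $2\le k\le m$, and their only repeated value is $L_{1j}$. Thus $b_1+b_j=a_1+a_j$ for all $j\ge2$. Consequently $\boldsymbol b$ already misses $m-3$ pairs in the first row, so it fits $\{2,3\}$. This gives $b_2+b_3=a_2+a_3$, and hence $\boldsymbol b=\boldsymbol a$.

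**Four Experts.** Let $m=4$ and $S_{12}=1$. Both $\boldsymbol a$ and $\boldsymbol a+\frac12(1,1,-1,-1)^T$ miss exactly one pair, although $1<(m-1)/2$. The assumption $m\ge5$ therefore cannot be weakened to $m\ge4$.

## 6 SUMMARY AND DISCUSSION

We proved the recovery theorem of Tenzer et al. (2022) by a vote among disjoint estimates. The argument explains both constants in the statement. The threshold $(m-1)/2$ is half the number of votes, and $m\ge5$ is the condition that enough experts remain to form a cycle once two are set aside.

A natural question for future work is how the median of Corollary 1 compares, on real ensembles, with the iterative low rank plus sparse decomposition used in U-PCR.

## A Proofs

*Proof of Theorem 1.* Fix $i\ne j$. No pair is used by two of the votes (4). Indeed, $\{i,j\}$ is used only by $V_j$, each of $\{i,k\}$ and $\{k',j\}$ determines $k$, and the pairs $\{k,k'\}$ are the distinct edges of a cycle of length $m-2\ge3$. By Eq. (1), a vote equals $g_2+b_i+b_j$ whenever $\boldsymbol b$ fits all the pairs it uses. Hence, for every $\boldsymbol b\in\mathbb R^m$,

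$$\#\{k\ne i:\ V_k\ne g_2+b_i+b_j\}\ \le\ N(\boldsymbol b). \tag{5}$$

(i) Suppose $N(\boldsymbol b)\le N(\boldsymbol a)<(m-1)/2$. By Eq. (5), each of $g_2+a_i+a_j$ and $g_2+b_i+b_j$ receives a strict majority of the $m-1$ votes, so they are equal. This holds for all $i\ne j$. Since $2b_i=(b_i+b_j)+(b_i+b_k)-(b_j+b_k)$ for distinct $i,j,k$, and likewise for $\boldsymbol a$, we get $\boldsymbol b=\boldsymbol a$.

(ii) Let $r=\lfloor(m-1)/2\rfloor$. Among $S_{12},\dots,S_{1m}$, set $r$ entries to $0$, another $r$ to $1$, and the remaining entry, if any, to $2$. Set the rest of $vec(S)$ to zero. Then

$$N(\boldsymbol a)=N(\boldsymbol a+\mathbf e_1)=m-1-r=\lceil(m-1)/2\rceil.$$

The votes for $(1,2)$ are $V_k=g_2+a_1+a_2+S_{1k}$, $2\le k\le m$, so no value receives more than $r$ of them. By Eq. (5), $N(\boldsymbol b)\ge m-1-r$ for every $\boldsymbol b$. Thus both vectors are minimizers.

To realize this example by experts, take the diagonal of $S$ so large that $S-\boldsymbol a\boldsymbol a^T/g_2$ is positive definite. Let $X=(X_0,\dots,X_m)$ be centered Gaussian with covariance $\begin{pmatrix}g_2&\boldsymbol a^T\\ \boldsymbol a&S\end{pmatrix}$, and put $Y=X_0$ and $f_i(X)=X_0+X_i$. □

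*Proof of Corollary 1.* Since the votes use disjoint pairs, a strict majority of them use no pair with error exceeding $\delta$. By Eq. (1), these votes lie in $[L_{ij}-3\delta,\,L_{ij}+3\delta]$. An interval containing a strict majority of the votes contains their median. □
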